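\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{fact}{Fact}

\def\SAW{{\sf SAW}}
\def\D{{\sf D}}
\def\ind{{\mathbb I}}
\def\mh{\widehat{m}}

\title{Exactness of Untruncated TP Decoding:\\ A Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
`Tree pruning' (TP) decoding, due to Lu, M\'easson and Montanari, rests
on an exact identity. For a binary pairwise model on a finite connected
graph, with weights that may be zero or negative, a message passing rule
on the complete self-avoiding walk tree returns the unnormalized marginal
at the root. The known proof follows Weitz: it splits vertices,
replicates the graph, and interpolates between boundary conditions.

We give a shorter proof that never modifies the graph. On every branch
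that the rule actually reads, a leaf closing a loop is forced to the value
currently held by the vertex it repeats. The identity then reduces to the
distributive law. We also recover from it Weitz's theorem for permissive
models.
\end{abstract}

\section{Introduction}

Optimal bitwise decoding of a linear code requires the marginals of a
distribution that factorizes over a graph. Message passing finds them when
the graph is a tree. Weitz \cite{Weitz} discovered that, for binary
pairwise models under a positivity assumption, a graph with loops can be
traded for its tree of self-avoiding walks, with certain leaves forced to
$0$ or $1$.

The pairwise models that arise in decoding have negative weights. Lu,
M\'easson and Montanari \cite{LMM} handled them by adding a
\emph{concatenation} step to the message passing rule. Their main theorem
\cite[Proposition 2]{LMM} says that the resulting algorithm, run on the
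complete tree of a connected graph, is exact for arbitrary real weights.
This note gives a simpler proof of that theorem.

\subsection{Qualitative Features and Relation to Conditioning}

There is an elementary way to compute a marginal on any graph. Give a
value to one vertex, split the remaining vertices into connected
components, and treat each component in the same manner, summing over the
values tried. This is known as recursive conditioning, or AND/OR search
\cite{FQ,Darwiche,DM}. The procedure must remember the values it has
assigned, since it needs one of them whenever it closes a loop.

TP seems to have no such memory: the value at a leaf is fixed in advance
by the direction in which the loop is traversed. Our observation is that
\emph{the walk itself is the memory}. Concatenation enters a component
along the highest available edge when the current vertex has value $0$,
and along the lowest when it has value $1$. A loop must return to that
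vertex along another of these edges, and comparing the two edges reveals
the value. This comparison is precisely the forcing rule. Hence TP
performs recursive conditioning.

\subsection{Contributions and Outline}

The only earlier proof of the theorem that we know is the original one.
After factorizing over components, it proceeds as follows.
\begin{enumerate}
\item[$(i)$] The root is split into one vertex per incident edge.
\item[$(ii)$] The component is replicated, and the split vertices receive
a different mixture of zeros and ones in each replica.
\item[$(iii)$] Marginals of the replicas are matched with each other and
with the original marginal.
\item[$(iv)$] The construction is iterated, and its outcome is identified
with the self-avoiding walk tree.
\end{enumerate}
We keep the factorization and replace these four steps by the observation
above. The proof uses no auxiliary graphs, no mixed boundary conditions,
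and no outside result.

Splitting and interpolation go back to \cite{Weitz}, whose argument was
adapted to max-marginals by Jung and Shah \cite{JS}, and to larger
alphabets by Nair and Tetali \cite{NT}. The `coupling lines' of \cite{NT}
make some leaves copy the value of an ancestor. There the copying is
imposed, whereas here it comes from the fixed forcing rule. For
independent sets, Bencs \cite[Remark 2.6 and Proposition 2.7]{Bencs}
located a depth-first search tree inside the tree of walks, by entering
each component along its first edge. The branches we follow also form a
depth-first search tree, but one that changes with the configuration. The
conditioning identity we use, Eq.~(\ref{eq:cond}), is classical
\cite{FQ,Darwiche,DM}.

Section \ref{sec:main} contains the definitions, which are those of
\cite{LMM}, and the entire proof. Section \ref{sec:impl} derives the two
companion statements of \cite{LMM}, including Weitz's theorem. Truncation
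schemes and their error are not considered here.

\section{Marginals through the\\ Self-Avoiding Walk Tree}
\label{sec:main}

\subsection{Generalized Markov Random Fields and Decoding}

Let $G=(V,E)$ be a finite simple graph, and write $\partial j$ for the set
of neighbors of $j$. A binary \emph{generalized Markov random field}
(gMRF) on $G$ is given by arbitrary real weights $\psi_j(x_j)$, $j\in V$,
and $\psi_{jk}(x_j,x_k)=\psi_{kj}(x_k,x_j)$, $jk\in E$, with variables in
$\{0,1\}$. Its \emph{marginal} at $i$ is the unnormalized sum
\[
\omega_i(x_i)=\sum_{x_{V\setminus i}}\ \prod_{j\in V}\psi_j(x_j)
\prod_{jk\in E}\psi_{jk}(x_j,x_k).
\]

Decoding fits this setting by duality \cite{HR,LMM}. For a parity check
$a$,
\[
2\,\ind\Big(\sum_{j\in\partial a}x_j\text{ is even}\Big)
=\sum_{n_a\in\{0,1\}}\ \prod_{j\in\partial a}(-1)^{n_ax_j}.
\]
Over a memoryless channel, the posterior marginals of the code bits are
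therefore proportional to those of a gMRF on the Tanner graph. Its edge
weights are $(-1)^{n_ax_j}$, and its vertex weights are the channel
likelihoods at bits and $1$ at checks.

\subsection{The Tree and its Generalized Root Marginal}

Fix $i\in V$ and a total order on $E$. The nodes of the tree $\SAW(i)$ are
the non-reversing walks from $i$ whose vertices are distinct, except that
the last may repeat an earlier one. The root is the walk $(i)$, and the
children of $u$ are its one-step extensions $(u,k)$. Siblings are ordered
by their last edges. We write $\pi(u)$ for the last vertex of $u$, and
$G\setminus u$ for $G$ with all vertices of $u$ deleted.

A node $u$ whose last vertex $k$ is a repetition is a leaf, called
\emph{terminated}. It ends with a loop at $k$. It is \emph{forced} to $0$
if the loop leaves $k$ along a higher edge than the one along which it
returns, and to $1$ otherwise. Its weight $\psi_u$ is the indicator of the
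forced value. All other nodes have weight $\psi_u=\psi_{\pi(u)}$.

The children of $u$ are grouped into \emph{classes}. Distinct children
$(u,k)$ and $(u,l)$ share a class if the tree has a node of the form
$(u,k,\dots,l,\pi(u))$, that is, if $k$ and $l$ lie in the same component
of $G\setminus u$. A terminated child is alone in its class. For a class
$\D$, let $\D[0]$ be its highest member and $\D[1]$ its lowest.

Messages are defined from the leaves upward. For $s\in\{0,1\}$ and a child
$v$ of $u$,
\begin{align}
\mh_v(s)&=\sum_{t\in\{0,1\}}\psi_{\pi(u)\pi(v)}(s,t)\,m_v(t),
\label{eq:edge}\\
m_u(s)&=\psi_u(s)\prod_{\D}\mh_{\D[s]}(s),\label{eq:node}
\end{align}
where $\D$ ranges over the classes of children of $u$. The
\emph{generalized root marginal} is $m_{(i)}$.

Equation (\ref{eq:node}) is the concatenation rule of \cite{LMM}: list the
messages of a class, and keep entry $0$ of the first and entry $1$ of the
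last.\footnote{The direction of the list is left implicit in the
definition in \cite{LMM}. With the forcing rule stated there and above, it
must be decreasing, and the values imposed on split vertices in the proof
in \cite{LMM} should be exchanged. To see that the direction matters, take
a triangle $i,a,b$ with $ia<ib$, $\psi_{ib}(x_i,x_b)=1+x_i$, and all other
weights $1$. The marginal is $(4,8)$. The children $(i,b)$ and $(i,a)$
send $(4,8)$ and $(8,8)$, so an increasing list would return $(8,8)$.}

\subsection{Exactness}

Let $x\in\{0,1\}^V$. We say that a non-terminated node \emph{follows} $x$
if each of its steps, out of a vertex $k$ say, leads to the member
$\D[x_k]$ of a class $\D$. These are the steps taken by
Eq.~(\ref{eq:node}). The condition does not involve the value of $x$ at
the last vertex of the walk.

\begin{lemma}\label{lem:memory}
If $v$ follows $x$, then every terminated child $(v,k)$ is forced to
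$x_k$.
\end{lemma}
\begin{proof}
Write this child as $(w,a,\dots,b,k)$, where $w$ ends at $k$. The loop
shows that $(w,a)$ and $(w,b)$ are distinct members of one class $\D$, and
$(w,a)=\D[x_k]$ because $v$ follows $x$. So the outgoing edge $ka$ is
higher than the returning edge $kb$ if $x_k=0$, and lower if $x_k=1$.
\end{proof}

\begin{propo}[Lu, M\'easson, Montanari]\label{prop:main}
For every binary gMRF on a finite connected graph, every vertex $i$ and
every order of the edges, $m_{(i)}=\omega_i$.
\end{propo}
\begin{proof}
For $C\subseteq V$, multiply all vertex and edge weights that involve a
vertex of $C$, sum over $x_C$, and call the result $Z_C(x)$. For any
$j\in C$, the distributive law gives
\begin{equation}\label{eq:cond}
Z_C(x)=\sum_{x_j}\psi_j(x_j)\!\prod_{k\in\partial j\setminus C}\!
\psi_{jk}(x_j,x_k)\prod_K Z_K(x),
\end{equation}
where $K$ ranges over the components of $C\setminus j$.

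Let $v=(u,j)$ follow $x$, and let $C$ be the component of $j$ in
$G\setminus u$. We show by induction on $|C|$ that
\begin{equation}\label{eq:claim}
\mh_v(x_{\pi(u)})=Z_C(x).
\end{equation}
By Eqs.~(\ref{eq:edge}) and (\ref{eq:node}), the left side equals
\[
\sum_{x_j}\psi_j(x_j)\,\psi_{j\pi(u)}(x_j,x_{\pi(u)})
\prod_{\D}\mh_{\D[x_j]}(x_j),
\]
and $v$ follows $x$ for either value of $x_j$. The classes $\D$ of
children of $v$ are of two kinds.

$(i)$ Each $k\in\partial j\setminus C$ other than $\pi(u)$ lies on $u$ and
gives a terminated child. By Lemma \ref{lem:memory}, its factor is
$\psi_{jk}(x_j,x_k)$.

$(ii)$ Each component $K$ of $C\setminus j$ contains a neighbor of $j$,
since $C$ is connected, and so gives one class $\D$. The node $\D[x_j]$
follows $x$. By induction, its factor is $Z_K(x)$. (There are no such
classes when $|C|=1$.)

We have obtained the right side of Eq.~(\ref{eq:cond}), which proves
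Eq.~(\ref{eq:claim}). Finally, the root has one class for each component
$K$ of $G\setminus i$. Equations (\ref{eq:node}) and (\ref{eq:claim}) give
$m_{(i)}(x_i)=\psi_i(x_i)\prod_KZ_K(x)=\omega_i(x_i)$.
\end{proof}

Connectedness is tacit in \cite{LMM}, and it is needed because the tree
sees only the component of $i$. On a disconnected graph, $\omega_i$ is
$m_{(i)}$ times the total weights of the other components.

\section{Theoretical Implications}
\label{sec:impl}

The proof is now complete. Two further statements accompany the theorem in
\cite{LMM}, and we check that both can be recovered from it. The first
concerns message entries that Eq.~(\ref{eq:node}) discards. Only here do
Weitz's mixed boundary conditions appear.

\begin{fact}\label{fact:overlap}
If $v>v'$ are consecutive members of a class, then
$\mh_v(1)=\mh_{v'}(0)$.
\end{fact}
\begin{proof}
Write $v=(u,j)$, let $C$ be the component of $j$ in $G\setminus u$, and
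fix $s\in\{0,1\}$. For an edge $kl$ with $k$ on $u$ and $l\in C$, let
$b_{v,s}(kl)$ be $0$, $s$ or $1$ according to whether $kl$ is lower than,
equal to, or higher than the edge along which $v$ leaves $k$. Restrict the
gMRF to $C$, and multiply $\psi_l(\cdot)$ by
$\psi_{kl}(b_{v,s}(kl),\cdot)$ for each such edge.

The subtree rooted at $v$ is the self-avoiding walk tree of $C$ rooted at
$j$, with extra terminated leaves that end on $u$. Each extra leaf is
forced to the value of $b_{v,s}$ on its last edge. These leaves and the
edge above $v$ supply exactly the factors just introduced. Proposition
\ref{prop:main}, summed over $x_j$, thus identifies $\mh_v(s)$ with the
total weight of the new gMRF.

The same applies to $v'$, with the same $u$ and $C$. No edge from $\pi(u)$
to $C$ lies strictly between the last edges of $v'$ and $v$, so
$b_{v,1}=b_{v',0}$.
\end{proof}

The second statement concerns the \emph{ordinary} root marginal of
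$\SAW(i)$, which is computed by taking the product in Eq.~(\ref{eq:node})
over all children. Call a gMRF \emph{permissive} if its weights are
non-negative and every $k$ has a value $x_k^*$ with $\psi_k(x_k^*)>0$ and
$\psi_{kl}(x_k^*,t)>0$ for all $l\in\partial k$ and $t\in\{0,1\}$.

\begin{fact}\label{fact:weitz}
For a binary gMRF on a finite connected graph, the ordinary root marginal
of $\SAW(i)$ equals $c\,\omega_i(x_i)$, with $c$ independent of $x_i$. If
the gMRF is permissive, then $c>0$.
\end{fact}
\begin{proof}
For a class $\D=\{v_1>\dots>v_d\}$, put $c_{\D}=\prod_{r<d}\mh_{v_r}(1)$.
By Fact \ref{fact:overlap},
\[
\prod_{v\in\D}\mh_v(s)=c_{\D}\,\mh_{\D[s]}(s),\qquad s\in\{0,1\}.
\]
By induction from the leaves, the ordinary message at $u$ is $m_u$ times
the product of $c_{\D}$ over all classes below $u$. Proposition
\ref{prop:main} gives the first claim.

In the permissive case, give terminated nodes their forced values and
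every other node $u$ the value $x^*_{\pi(u)}$. This configuration of the
tree has positive weight, and none has negative weight. Hence
$c\,(\omega_i(0)+\omega_i(1))>0$, and so $c>0$.
\end{proof}

The permissive case is Weitz's theorem, in the form stated in
\cite[Proposition 1]{LMM}. Since $c$ is a polynomial in the weights, Fact
\ref{fact:weitz} also shows that the partition function of $G$ divides
that of the tree. This property is known from \cite{Bencs} for independent
sets and from \cite[Lemma 8]{CLV} for two-spin systems.

\end{document}
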